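\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\te{\theta}
\newcommand\vep{\varepsilon}
\newcommand\Id{\mathrm{Id}}
\newcommand\diff{\mathrm{d}}

\begin{document}
\begin{frontmatter}
\title{On Calibrated Learning from Loss Functions in Parametric Models: a Nash--Kuiper Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For Bernoulli data, Bayes' rule is the only update by a regular loss function whose credible intervals are calibrated, that is, have asymptotically exact coverage. We study calibration in a correctly specified smooth model with a compact convex parameter set of dimension $d$, given $m$ nondegenerate statistics. It turns out to be an isometric immersion problem with two sharp thresholds. First, a regular loss with strictly conservative intervals can be calibrated by adding a fixed, arbitrarily small $C^1$ term, linear in the statistics, with an arbitrarily small change of asymptotic posterior variance, if and only if $m\geq 2d+1$. Second, for $d\geq2$, every identifiable specification of the mean and covariance of the statistics admits a calibrated linear $C^1$ loss if and only if $m\geq 2d$. Such a loss is a quasi-likelihood obeying both Bartlett identities, and it exists even when the quasi-score is not a gradient. These losses are in general inefficient, and cannot always be taken infinitely differentiable.
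\end{abstract}

\begin{keyword}
Asymptotics\sep Calibration\sep Convex integration\sep Loss function\sep Quasi-likelihood.
\end{keyword}
\end{frontmatter}

\section{Introduction}
This paper sets out to find how much of Bayes' rule is determined by large sample requirements when the data are i.i.d.\ from a parametric model. Given a prior $\pi$ and a loss $\ell(\te,x)$, one may update beliefs by minimizing the expected cumulative loss plus the Kullback--Leibler divergence from $\pi$. The solution is
\begin{equation}\label{post}
\pi_n(\diff\te)\propto\exp\Big\{-\sum_{i=1}^n\ell(\te,X_i)\Big\}\,\pi(\diff\te).
\end{equation}
If $\ell$ is fixed in advance, the update is coherent: $\pi_n$ is the prior for the next observation \citep{BHW}.

\citet{BW} examined \eqref{post} for Bernoulli data and $C^1$ losses. They characterized consistency, argued from the posterior variance to a multiple of the logarithmic loss, and suggested that the approach should extend to general parametric models. One way to make their variance requirement precise is to ask for calibration, so that the posterior variance matches the sampling variance of the posterior centre. In the Bernoulli case this forces the logarithmic loss, and also fixes the multiple at one.

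Calibration has since become a central concern for loss-based posteriors. It is usually pursued by estimating a learning rate \citep{SM,LHW,Luo}, by a sandwich correction \citep{Muller}, or by abandoning additivity of the loss \citep{FDK}. As \citet{FDK} remark, methods of these kinds give up coherence. \citet{MT} characterize when \eqref{post} is the Bayesian posterior of some likelihood, which is a different property from calibration.

For a fixed loss, calibration says that the gradient is information unbiased in the sense of \citet{Lindsay}. Marginal and conditional likelihoods are examples, and for a scalar parameter one can rescale an estimating function and integrate it. With several parameters, rescaling usually destroys the gradient structure. This obstacle is familiar from quasi-likelihood. The quasi-likelihood of \citet{Wedderburn} gives calibrated posteriors \citep{ARD}, but for a general covariance function the quasi-score has no potential \citep[Chapter~9]{MN}. \citet{LM} recover a potential by projection, which need not preserve the information identity at each parameter value.

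We prove two theorems for correctly specified models with $d$ parameters and $m$ statistics, under the smoothness and compactness conditions of Section~2. Theorem~\ref{flex} shows that, when $m\geq2d+1$, every strictly conservative regular loss has a calibrated perturbation that is arbitrarily small and has nearly the same posterior variance. When $m\leq 2d$, no such loss has a perturbation of this kind that is linear in the statistics. Theorem~\ref{quasi} shows that $m\geq2d$ guarantees a calibrated linear loss for every identifiable mean and covariance specification, and that this bound is sharp for $d\geq2$. Neither construction uses auxiliary parameters or tuning from the data.

The method is the iteration devised by \citet{Nash} and \citet{Kuiper} for $C^1$ isometric immersions, which \citet{Gromov} developed into convex integration. A version with an additional symplectic constraint is due to \citet{DL}. Here the starting point need not be an immersion, the metric depends on the unknown, and consistency must be preserved. Moreover, the case $m=2d$ has one dimension fewer than Kuiper's argument needs. Complete proofs are therefore given, in the Appendix.

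\section{Preliminaries}
Let $\Theta\subset\R^d$ be compact and convex with nonempty interior, and let $X_1,X_2,\dotsc$ be i.i.d.\ from a member of $\{P_\te:\te\in\Theta\}$. A function is $C^k$ if its derivatives up to order $k$ are continuous inside $\Theta$ and extend continuously to the boundary. We write $\|\cdot\|$ for the uniform norm and $\preceq,\prec$ for the ordering of symmetric matrices. Relations between functions are meant to hold at every point.

Fix a statistic $Y=Y(X)\in\R^m$ with mean $\mu(\te)$ and covariance $\Sigma(\te)$. Throughout, \emph{$\mu$ is $C^2$, its Jacobian $M=D\mu$ has rank $d$, and $\Sigma$ is $C^1$ and positive definite}. Put $I=M^\top\Sigma^{-1}M$.

The basic example is a \emph{categorical model}. This has $m+1$ outcomes, with positive $C^2$ probabilities and nonsingular Fisher information, and $Y$ lists the indicators of $m$ of them. Then $I$ is the Fisher information. On a general sample space one may use the indicators of any partition into $m+1$ cells that yields a categorical model.

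For a measurable loss that is $C^1$ in $\te$, write $\psi=\nabla_\te\ell$ and
\[
r(\te',\te)=\E_\te\{\ell(\te',X)-\ell(\te,X)\}.
\]
The loss is called \emph{regular} if:
\begin{enumerate}
\item[(R1)] $\sup_{\te'}|\psi(\te',X)|$ is square integrable under every $P_\te$;
\item[(R2)] $r(\te',\te)\geq\kappa|\te'-\te|^2$ for some constant $\kappa>0$;
\item[(R3)] $r(\te',\te)=\frac12(\te'-\te)^\top H(\te)(\te'-\te)+o(|\te'-\te|^2)$ as $\te'\to\te$, with $H(\te)$ symmetric;
\item[(R4)] $H$, $J=\E_\te(\psi\psi^\top)$ and $A_0=-\Sigma^{-1}\E_\te(Y\psi^\top)$ are continuous, where $\psi=\psi(\te,X)$.
\end{enumerate}
These conditions imply $\E_\te\psi=0$ and $H\succ0$. The next result is of a standard type \citep{CH,Miller}. As in \citet{BW}, one derivative of the loss is enough.

\begin{proposition}\label{bvm}
Let $\ell$ be regular, let $\te_0$ be interior to $\Theta$, and let $\pi$ have a continuous density that is positive at $\te_0$. Evaluate $H$ and $J$ at $\te_0$. Under $P_{\te_0}$ there are random vectors $T_n$ with $\sqrt n(T_n-\te_0)\Rightarrow\mathcal N(0,H^{-1}JH^{-1})$ such that the total variation distance between $\pi_n$ and $\mathcal N(T_n,H^{-1}/n)$ tends to zero in probability.
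\end{proposition}

So the equal-tailed credible intervals for all linear functions of $\te$ have nominal limiting coverage exactly when $J=H$ at $\te_0$. They have at least nominal limiting coverage exactly when $J\preceq H$ there. We call a regular loss \emph{calibrated} if $J=H$ on $\Theta$, \emph{conservative} if $J\preceq H$, and \emph{strictly conservative} if $J\prec H$. A learning rate $\eta$ turns $(H,J)$ into $(\eta H,\eta^2J)$, so every regular loss is strictly conservative at a small enough learning rate.

We shall add to $\ell$ terms of the form $b(\te)-w(\te)^\top Y$, with $b$ and $w$ of class $C^1$. The gradient keeps mean zero if and only if $h=w^\top\mu-b$ satisfies $\nabla h=M^\top w$. Accordingly, call $w$ \emph{admissible} if $M^\top w=\nabla h$ for some $h$, and set
\[
\ell_w=\ell+w^\top(\mu-Y)-h .
\]
Its gradient is $\psi+Dw^\top(\mu-Y)$. With $\te_s=\te+s(\te'-\te)$, direct calculation gives
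\begin{gather}
r_w(\te',\te)=r(\te',\te)+\int_0^1\{w(\te')-w(\te_s)\}^\top M(\te_s)(\te'-\te)\,\diff s,\label{risk}\\
H_w=H+M^\top Dw,\qquad
J_w=J+(A_0+Dw)^\top\Sigma(A_0+Dw)-A_0^\top\Sigma A_0.\label{HJ}
\end{gather}
The matrix $M^\top Dw=D^2h-\sum_jw_jD^2\mu_j$ is symmetric. Conditions (R1), (R3) and (R4) pass from $\ell$ to $\ell_w$, so only (R2) has to be checked.

A \emph{linear loss} is one of the form $b-w^\top Y$. For admissible $w$, the formulas above apply with $\ell=0$ and give
\begin{equation}\label{lin}
H=M^\top A,\qquad J=A^\top\Sigma A,\qquad\text{where }A=Dw.
\end{equation}
In a categorical model every $C^1$ loss is linear.

\section{Theory}
We first record what calibration forces when $m$ is small, and then show how this breaks down as $m$ grows.

\subsection{Rigidity}
\begin{proposition}\label{rigid}
For a calibrated linear loss, $H\preceq I$ and the kernel of $I-H$ has dimension at least $2d-m$. For $x$ in this kernel,
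\[
x^\top\psi=x^\top M^\top\Sigma^{-1}(\mu-Y).
\]
\end{proposition}

In a categorical model, $M^\top\Sigma^{-1}(Y-\mu)$ is the score. A calibrated loss must therefore have the same derivative as the logarithmic loss in at least $2d-m$ directions. If $m=d$, it is the logarithmic loss up to a function of the observation alone, and \eqref{post} is Bayes' rule. The Bernoulli model is the case $m=d=1$.

\subsection{Flexibility}
\begin{theorem}\label{flex}
Let $\ell$ be a strictly conservative regular loss. The following are equivalent.
\begin{enumerate}
\item[(i)] $m\geq2d+1$.
\item[(ii)] For every $\vep>0$ there is a $C^1$ function $w$, with $\|w\|\leq\vep$ and $M^\top w=0$, such that $\ell_w=\ell+w^\top(\mu-Y)$ is calibrated and
\[
(1-\vep)\,r\leq r_w\leq(1+\vep)\,r .
\]
\item[(iii)] There are admissible $w_k$ such that each $\ell_{w_k}$ is calibrated, $\|w_k\|\to0$ and $\|H_{w_k}-H\|\to0$.
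\end{enumerate}
Moreover, any regular loss that satisfies (iii) is conservative.
\end{theorem}

The link with geometry is as follows. Put $c=m-d$ and choose a $C^1$ field $F$ of $m\times c$ matrices with $M^\top F=0$ and $F^\top\Sigma F=\Id$. Then
\begin{equation}\label{split}
\Sigma=MI^{-1}M^\top+\Sigma FF^\top\Sigma .
\end{equation}
For a linear loss, calibration now reads $N^\top N=H-HI^{-1}H$, where $N=F^\top\Sigma\,Dw$. Adding $Fu$ to $w$ changes $H$ by $O(\|u\|)$, but changes $N$ by $Du+O(\|u\|)$. We thus face an isometric immersion problem from dimension $d$ to dimension $c$, and (i) is Kuiper's condition $c\geq d+1$.

Take, for example, an identifiable categorical model with at least $2d+2$ outcomes. For each $0<\eta<1$, the loss $-\eta\log p_\te(x)$ is a uniform limit of calibrated losses, whose posterior precisions tend to $\eta I$. So calibration does not even approximately fix the multiple of the logarithmic loss. The theorem applies equally to robust losses and composite likelihoods, whenever they are regular and the learning rate is small enough.

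\subsection{The existence of a quasi-likelihood}
Suppose now that we observe $Y$ and specify only $\mu$ and $\Sigma$. By \eqref{risk} and \eqref{lin}, a calibrated linear loss is calibrated under all distributions with these two moments.

Nothing is lost by considering only linear losses. A finitely supported signed measure that annihilates the polynomials of degree at most two is a multiple of a difference of two finitely supported distributions with moments $\mu(\te),\Sigma(\te)$. So a function with the same mean under all these distributions is such a polynomial. For a loss that is calibrated under all of them, this applies to $\psi$. Then $H$ does not depend on the distribution, and so it also applies to $|\psi|^2$. Hence $\psi$ is affine in $Y$.

\begin{theorem}\label{quasi}
\begin{enumerate}
\item[(a)] If $m\geq2d$ and $\mu$ is one-to-one, there is a calibrated linear loss.
\item[(b)] If $2\leq d\leq m<2d$, there are a ball $\Theta$ and $C^\infty$ functions $\mu,\Sigma$, with $\mu$ one-to-one, for which there is no calibrated linear loss.
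\item[(c)] If $d\leq m<d(d+3)/2-1$, there are a ball $\Theta$ and polynomial $\mu,\Sigma$, with $\mu$ one-to-one, for which no calibrated linear loss is $C^\infty$.
\end{enumerate}
\end{theorem}

Part (a) needs no integrability condition on $\Sigma$. For $d\geq3$ the ranges in (a) and (c) overlap, so in some models calibrated linear losses exist but none is infinitely differentiable.

When $m\geq2d+1$, Theorem~\ref{flex} also identifies the attainable precisions. If $\ell$ is conservative, then $\eta\ell$ is strictly conservative for $0<\eta<1$. Hence the set of functions $H$ from calibrated linear losses has the same uniform closure as the set from conservative linear losses. The latter set is convex, by \eqref{lin}. For instance, if $\mu$ is one-to-one and $\Sigma\preceq\Sigma_0$ for a constant matrix $\Sigma_0$, then $w=\Sigma_0^{-1}\mu$ is conservative. So there are calibrated losses with precision arbitrarily close to $M^\top\Sigma_0^{-1}M$.

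\section{Discussion}
The Bernoulli model singles out Bayes' rule because it is saturated. In a categorical model, each further outcome lowers the bound of Proposition~\ref{rigid} by one direction. From $2d+2$ outcomes onwards, all that survives of calibration under the limits in Theorem~\ref{flex} is the inequality $J\preceq H$. An asymptotic justification of Bayes' rule then needs a further requirement. Efficiency is one: by Proposition~\ref{rigid}, $J=H=I$ forces the logarithmic loss in every categorical model.

Our results concern first order asymptotics and give no rate for the coverage error. They need a correct model, or correct first two moments in the case of linear losses. The perturbation in Theorem~\ref{flex} achieves exact coverage by making the posterior centre more variable, not by shortening the intervals. For bounded $Y$, it changes the posterior density by a factor $e^{O(n\vep)}$. The theorem is therefore also a warning, since a calibrated update can be indistinguishable from a very conservative one up to any prescribed sample size.

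\section*{Appendix}
We use repeatedly that a continuous field of subspaces of constant dimension over a compact convex set has a continuous orthonormal basis. Smoothing such a basis of $\ker M^\top$, projecting and orthonormalizing gives the field $F$. A \emph{smooth} function is $C^\infty$ on $\R^d$. A \emph{loop} is a continuous function $\gamma(\te,t)$ that is $2\pi$-periodic with mean zero in $t$. We write $\xi^\perp=\{x\in\R^d:\xi^\top x=0\}$.

\begin{proof}[Proof of Proposition~\ref{bvm}]
Put
\[
L_n(s)=\sum_{i=1}^n\{\ell(\te_0+s/\sqrt n,X_i)-\ell(\te_0,X_i)\},\qquad Z_n=n^{-1/2}\sum_{i=1}^n\psi(\te_0,X_i).
\]
For fixed $s$, (R3) gives $\E L_n(s)\to s^\top Hs/2$. The variance of $L_n(s)-s^\top Z_n$ tends to zero by (R1) and dominated convergence.

The maximal inequality for Lipschitz classes \citep[Example~19.7 and Corollary~19.35]{vdV} gives $\E\sup_{|s|\leq a}|L_n(s)-\E L_n(s)|\leq Ca$ for all $a$ and $n$. Summing over $a=2^j$ shows that
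\[
U_n=\sup_s|L_n(s)-\E L_n(s)|/(1+|s|^{3/2})
\]
is bounded in probability. By (R2), $L_n(s)\geq\kappa|s|^2-U_n(1+|s|^{3/2})$.

Let $p$ be the prior density, extended by zero. On any event where $U_n$ and $|Z_n|$ are bounded by a constant, the functions
\[
p(\te_0+s/\sqrt n)\,e^{-L_n(s)}\quad\text{and}\quad p(\te_0)\,e^{-s^\top Hs/2-s^\top Z_n}
\]
have a fixed integrable majorant. By Fubini's theorem and dominated convergence, their $L^1$ distance tends to zero in probability. The integral of the second is bounded away from zero. Normalizing gives the result with $T_n=\te_0-H^{-1}Z_n/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{rigid}]
Let $B=\Sigma^{-1}M-A$. By \eqref{lin}, $A^\top\Sigma B=H-J=0$ and $B^\top\Sigma B=I-H$. Since $H\succ0$, the matrix $A$ has rank $d$, so $B$ has rank at most $m-d$. On $\ker B=\ker(I-H)$ we have $Ax=\Sigma^{-1}Mx$.
\end{proof}

The two theorems rest on the following lemmas. The first three adapt the classical construction, and the loop in Lemma~\ref{loop} is Kuiper's corrugation in the form used by \citet{CDS}.

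\begin{lemma}\label{corr}
Let $\gamma$ be a vector-valued loop over a compact set, let $\xi\in\R^d$ and let $\vep>0$. For all large $\lambda$ there is a smooth $u$ with
\[
\|u\|<\vep,\qquad\|Du-\gamma(\te,\lambda\xi^\top\te)\,\xi^\top\|<\vep .
\]
If $\gamma$ is scalar, there is also a smooth $h$ with $\|\nabla h\|<\vep$ and $\|D^2h-\gamma(\te,\lambda\xi^\top\te)\,\xi\xi^\top\|<\vep$.
\end{lemma}

\begin{proof}
Approximate $\gamma$ uniformly by a trigonometric polynomial in $t$ with no constant term, whose coefficients are polynomials in $\te$. Let $\Gamma_1$ and $\Gamma_2$ be its first and second periodic primitives in $t$. Take $u=\lambda^{-1}\Gamma_1(\te,\lambda\xi^\top\te)$ and $h=\lambda^{-2}\Gamma_2(\te,\lambda\xi^\top\te)$.
\end{proof}

\begin{lemma}\label{loop}
Let $W(\te)$ be a continuous field of Euclidean planes over $\Theta$. Let $a(\te)\in W(\te)$ be continuous and nowhere zero, and let $\rho\geq0$ be continuous. There is a loop $\gamma$ in $W$ with
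\[
|\gamma|^2-2\langle a,\gamma\rangle=\rho^2,\qquad|\gamma|\leq3\rho .
\]
\end{lemma}

\begin{proof}
Complete $e=-a/|a|$ to a continuous orthonormal basis $e,e'$, and put $R=(|a|^2+\rho^2)^{1/2}$. The mean of $\cos(\alpha\sin t)$ over a period decreases strictly from one to a negative value as $\alpha$ runs over $[0,\pi]$. So it equals $|a|/R$ for a unique $\alpha=\alpha(\te)$, which is continuous. Then
\[
\gamma=a+R\{\cos(\alpha\sin t)\,e+\sin(\alpha\sin t)\,e'\}
\]
has mean zero and $|\gamma-a|=R$, which is the required identity. Since $1-\cos y\geq2y^2/\pi^2$ for $|y|\leq\pi$, we have $\alpha^2\leq\pi^2(1-|a|/R)$. Therefore
\[
|\gamma|^2\leq(R-|a|)^2+R|a|\alpha^2\leq(R-|a|)\{R+(\pi^2-1)|a|\}\leq9\rho^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{stage}
Let $\Phi$ be a continuous field of $c\times d$ matrices on $\Theta$, of constant rank $k<c$. Let $\Delta\succeq0$ be continuous with the same kernel as $\Phi$. For every $\vep>0$ there are a smooth $u$ and a continuous $\Phi'$ with $\|u\|<\vep$ and
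\[
\Phi'^\top\Phi'=\Phi^\top\Phi+\Delta,\quad
\|\Phi'-\Phi-Du\|<\vep,\quad
\|\Phi'-\Phi\|\leq3d\,2^d\|\Delta\|^{1/2}.
\]
\end{lemma}

\begin{proof}
Apply $\Delta^{1/2}$ to a continuous orthonormal basis of $(\ker\Phi)^\perp$. This gives continuous, nowhere zero vectors $\xi_1,\dots,\xi_k$ in $(\ker\Phi)^\perp$ with $\Delta=\sum_j\xi_j\xi_j^\top$ and $|\xi_j|\leq\|\Delta\|^{1/2}$. Using a fine grid, choose finitely many continuous $\rho_l\geq0$ with small supports and $\sum_l\rho_l^2=1$, at most $2^d$ of them being nonzero at any point. Pick $\te_l$ in the support of $\rho_l$.

Treat the pairs $(j,l)$ in turn, writing $\xi=\xi_j$ and letting $\Phi$ be the current field. Let $\zeta$ be the vector in the range of $\Phi$ with $\Phi^\top\zeta=\xi$. Let $W$ be spanned by $\zeta$ and a continuous unit vector orthogonal to that range. With $a=-\zeta/|\zeta|^2$, every $v\in W$ satisfies
\[
(\Phi+v\xi^\top)^\top(\Phi+v\xi^\top)=\Phi^\top\Phi+(|v|^2-2\langle a,v\rangle)\,\xi\xi^\top .
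\]
Take $\gamma$ from Lemma~\ref{loop} with $\rho=\rho_l$. Take $\lambda$ and $u_{jl}$ from Lemma~\ref{corr} with the constant vector $\xi(\te_l)$. Replace $\Phi$ by
\[
\Phi+\gamma\big(\te,\lambda\xi(\te_l)^\top\te\big)\,\xi(\te)^\top .
\]
This adds exactly $\rho_l^2\xi\xi^\top$ to $\Phi^\top\Phi$, and so preserves the kernel. The increment has norm at most $3\rho_l|\xi|$. It differs from $Du_{jl}$ by at most $3\rho_l|\xi(\te)-\xi(\te_l)|$ plus an arbitrarily small error. Since at most $d2^d$ increments are nonzero at any point, $u=\sum u_{jl}$ has the required properties when the grid is fine enough.
\end{proof}

Lemma~\ref{stage} needs constant rank. The next lemma supplies it while keeping the strict inequality. Its proof allows the derivative to become large on a small set, and compensates by a change of variables.

\begin{lemma}\label{imm}
Let $K\subset\R^d$ be compact and convex, and let $c\geq d+1$. Let $\omega$ be a continuous field of $c\times d$ matrices and $g$ a continuous symmetric field with $\omega^\top\omega\prec g$ on $K$. There are smooth $u$, arbitrarily small on $K$, such that $\Phi=\omega+Du$ has rank $d$ and $\Phi^\top\Phi\prec g$ on $K$.
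\end{lemma}

\begin{proof}
Let $S_j$ be the assertion for all $K,\omega,g$ such that the first $j$ columns of $\omega$ are everywhere linearly independent. Then $S_d$ is trivial and $S_0$ is the lemma. We deduce $S_{j-1}$ from $S_j$.

Extend $\omega$ and $g$ to $\R^d$ by nearest point projection onto $K$. Let $K_1$ and $K_2$ be the closed neighbourhoods of $K$ of radii one and two. On $K_2$, choose two continuous orthonormal vectors orthogonal to the first $j-1$ columns of $\omega$. This is possible because $c-j+1\geq2$. Identify their span with $\mathbb C$, and let $\zeta$ be the projection of the $j$th column onto it. For $0<\delta<1/2$, put
\[
R=(|\zeta|^2+\delta^2)^{1/2},\qquad
v=\frac{\delta^2e^{it}}{R+\bar\zeta e^{it}},\qquad
\beta=\frac{|v|^2}{\delta}-\delta .
\]
The function $v$ has mean zero, being a power series in $e^{it}$ without constant term. Also $\zeta+v=R(\zeta+Re^{it})/(R+\bar\zeta e^{it})$ has modulus $R$. So $|v|^2$ has mean $\delta^2$ and $\beta$ is a loop. Moreover,
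\[
1+\beta\geq1-\delta,\qquad|v|/(1+\beta)\leq\sqrt\delta .
\]

Let $\xi$ be the $j$th coordinate vector, and set
\[
z=g^{-1}\xi/(\xi^\top g^{-1}\xi),\qquad L=\Id+\beta z\xi^\top,\qquad\omega_*=\omega+v\xi^\top .
\]
The first $j$ columns of $\omega_*$ are independent for all $(\te,t)$, since $\zeta+v\neq0$. The map $L^{-1}$ fixes $\xi^\perp$ and divides $z$, which is $g$-orthogonal to $\xi^\perp$, by $1+\beta$. Its norm with respect to $g$ is thus at most $1/(1-\delta)$. Since $\omega_*L^{-1}=\omega L^{-1}+v\xi^\top/(1+\beta)$, we can fix $\delta$ so small that
\begin{equation}\label{short}
\omega_*^\top\omega_*\prec L^\top gL\qquad\text{for all }(\te,t).
\end{equation}

Apply Lemma~\ref{corr} on $K_2$ to the loop $(\beta z,\,v-\beta\omega z)$. It gives smooth $u_1,u_2=o(1)$ with
\[
Du_1=\beta z\xi^\top+o(1),\qquad Du_2=(v-\beta\omega z)\xi^\top+o(1).
\]
Here $t=\lambda\xi^\top\te$, and $o(1)$ denotes terms that can be made uniformly as small as we wish. Let $0\leq\varphi\leq1$ be a fixed smooth function, equal to one near $K_1$ and supported in $K_2$. Put $\chi(\te)=\te+\varphi(\te)u_1(\te)$. Then $\det D\chi=1+\varphi\beta+o(1)>0$ on $K_2$, and $\chi$ is the identity elsewhere. So $\chi$ is a proper local diffeomorphism of $\R^d$, hence a diffeomorphism, and $\chi^{-1}(K)\subset K_1$.

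On $K_1$ we have
\[
\omega':=(\omega\circ\chi)D\chi+Du_2=\omega_*+o(1),\qquad
g':=D\chi^\top(g\circ\chi)D\chi=L^\top gL+o(1).
\]
By \eqref{short} and compactness, $S_j$ applies to $K_1,\omega',g'$ and gives an arbitrarily small $u'$. Take $u=(u_2+u')\circ\chi^{-1}$. On $K_1$,
\[
\{(\omega+Du)\circ\chi\}\,D\chi=\omega'+Du',
\]
and both conclusions follow on $K$.
\end{proof}

\begin{lemma}\label{nk}
Let $c\geq d+1$. Let $\omega(\te,u)$ be a $c\times d$ matrix and $g(\te,u)$ a symmetric $d\times d$ matrix, both continuous on $\Theta\times\R^c$, with $\omega^\top\omega\prec g$ at $u=0$. There are arbitrarily small $C^1$ functions $u$ such that $N=\omega(\te,u)+Du$ satisfies $N^\top N=g(\te,u)$.
\end{lemma}

\begin{proof}
Write $\omega_0,g_0$ for the values at $u=0$, and fix $\delta>0$ with $\omega_0^\top\omega_0\prec g_0-\delta\Id$. Apply Lemma~\ref{imm} to this pair. Apply Lemma~\ref{stage} to the resulting $\Phi$ with $\Delta=g_0-\delta\Id-\Phi^\top\Phi$, and let $u_1$ be the sum of the two perturbations. For a function $u_k$, write
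\[
N_k=\omega(\te,u_k)+Du_k,\qquad\Delta_k=g(\te,u_k)-N_k^\top N_k .
\]
We can make $u_1$ arbitrarily small and $N_1^\top N_1$ arbitrarily close to $g_0-\delta\Id\succ0$. Then $N_1$ has rank $d$ and $\Delta_1\succ0$.

Suppose that $N_k$ has rank $d$ and $\Delta_k\succ0$. Let $u_{k+1}-u_k$ be given by Lemma~\ref{stage} with $\Phi=N_k$ and $\Delta=\frac34\Delta_k$. For any prescribed $\vep>0$, a small enough tolerance ensures that $N_{k+1}$ has rank $d$, that $0\prec\Delta_{k+1}\prec\frac12\Delta_k$, and that
\[
\|u_{k+1}-u_k\|\leq2^{-k}\vep,\qquad\|Du_{k+1}-Du_k\|\leq4d\,2^d\|\Delta_k\|^{1/2}.
\]
Hence $u_k$ converges in $C^1$ to a solution within $\vep$ of $u_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{flex}]
Assume (i), and take $w=Fu$ and $h=0$. Then $Dw=F\,Du+(DF)u$. So $M^\top Dw$ and $F^\top\Sigma Dw-Du$ are continuous functions of $(\te,u(\te))$. By \eqref{HJ} and \eqref{split},
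\[
H_w-J_w=g(\te,u)-N^\top N,\qquad N=F^\top\Sigma(A_0+Dw)=\omega(\te,u)+Du,
\]
with $g$ and $\omega$ continuous. At $u=0$ we have $g-\omega^\top\omega=H-J\succ0$. Lemma~\ref{nk} gives arbitrarily small $w$ with $J_w=H_w$. Since $w(\te')^\top M(\te')=0$, Taylor's formula gives
\[
|r_w(\te',\te)-r(\te',\te)|=|w(\te')^\top\{\mu(\te')-\mu(\te)\}|\leq C\|w\|\,|\te'-\te|^2,
\]
where $C$ depends only on $\mu$. With (R2), this shows that $\ell_w$ is regular and proves (ii).

If $M^\top w=0$, then $H_w-H=-\sum_jw_jD^2\mu_j$. So (ii) implies (iii).

Now let $\ell$ be any regular loss satisfying (iii). The matrices $J_{w_k}=H_{w_k}$ are uniformly bounded, so $Dw_k$ is uniformly bounded by \eqref{HJ}. As $w_k\to0$, it follows that $Dw_k\to0$ weakly. Passing to the limit in
\[
J_{w_k}-J\succeq A_0^\top\Sigma Dw_k+Dw_k^\top\Sigma A_0
\]
gives $H\succeq J$, which is the last assertion of the theorem.

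Suppose in addition that $H\succ J$. Put $N_0=F^\top\Sigma A_0$, $N_k=F^\top\Sigma(A_0+Dw_k)$ and $u_k=F^\top\Sigma w_k$. Then $u_k\to0$ and $N_k=N_0+Du_k+o(1)$ uniformly. Since $M^\top Dw_k=H_{w_k}-H\to0$, equations \eqref{HJ} and \eqref{split} give
\[
N_k^\top N_k\to g:=N_0^\top N_0+H-J\quad\text{uniformly}.
\]
As $g\succ0$, we must have $c\geq d$.

Suppose that $c=d$. For large $k$, the continuous function $\det N_k$ has no zero, and so has constant sign. Hence
\[
\Big|\int_\Theta\det N_k\Big|\to\int_\Theta(\det g)^{1/2}>\int_\Theta|\det N_0| .
\]
On the other hand, if $u_k\to0$ uniformly with bounded derivatives, then every minor of $Du_k$ tends to zero weakly \citep[Theorem~8.20]{Dac}. Expanding $\det(N_0+Du_k)$ in these minors gives $\int\det N_k\to\int\det N_0$, a contradiction. Thus $c\geq d+1$, which is (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{quasi}(a)]
Put $G=M^\top M$. The linear loss with $w=\eta\mu$ has
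\[
r(\te',\te)=\tfrac\eta2|\mu(\te')-\mu(\te)|^2,\qquad H=\eta G,\qquad J=\eta^2M^\top\Sigma M.
\]
It is regular because $\mu$ is a one-to-one immersion of a compact convex set, and it is strictly conservative for small $\eta$. So Theorem~\ref{flex} settles the case $m\geq2d+1$.

Let $m=2d$. Here $H$ must be allowed to oscillate as well. Until Step~5, lengths and orthogonality in $\R^m$ refer to $\Sigma(\te)$, and lengths of $x,y\in\R^d$ refer to $I(\te)$. For an $m\times d$ matrix $A$, put $B=\Sigma^{-1}M-A$ and $\Delta(A)=A^\top\Sigma B$. For admissible $w$, we have $\Delta(Dw)=H-J$. Also
\[
|(A+B)x|=|x|,\qquad|(A-B)x|^2=|x|^2-4x^\top\Delta(A)x .
\]
In particular, if $\Delta(A)\succeq0$ then $|(A-B)x|\leq|x|$ and $|Ax|\leq|x|$.

\emph{Step 1: the available moves.} For a constant $\xi\neq0$, let $W(A,\xi)$ be the orthogonal complement of $A\xi^\perp+B\xi^\perp$. Its elements are the $v$ with $M^\top v=\tau(v)\xi$ and $A^\top\Sigma v=\alpha(v)\xi$ for some scalars $\tau(v),\alpha(v)$. Choose $x_0$ with $\xi^\top x_0=1$, and let $2a$ be the projection of $(B-A)x_0$ onto $W$. Then $\tau(v)-2\alpha(v)=2\langle a,v\rangle$, and so
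\begin{equation}\label{move}
\begin{aligned}
\Delta(A+v\xi^\top)&=\Delta(A)-(|v|^2-2\langle a,v\rangle)\,\xi\xi^\top,\\
M^\top(A+v\xi^\top)&=M^\top A+\tau(v)\,\xi\xi^\top .
\end{aligned}
\end{equation}
Given a loop $\gamma$ in $W$, use Lemma~\ref{corr} with a common $\lambda$ to obtain $h$ from $\tau(\gamma)$ and $u$ from $F^\top\Sigma\gamma$. Then
\begin{equation}\label{pert}
\tilde w=\Sigma^{-1}MI^{-1}\nabla h+Fu
\end{equation}
is admissible and arbitrarily small. By \eqref{split}, $D\tilde w$ is arbitrarily close to $\gamma(\te,\lambda\xi^\top\te)\xi^\top$.

We claim that $W$ is a plane and $a\neq0$ whenever, for some $s>0$,
\begin{equation}\label{good}
|Ax|\geq s|x|\ \text{ on }\R^d,\qquad|Ax|\leq\tfrac12|x|\ \text{ on }\xi^\perp,\qquad0\preceq\Delta(A)\preceq\tfrac14s^2I .
\end{equation}
Suppose that $Ax=By$ with $y-x\in\xi^\perp$. Then $s^2|x|^2\leq x^\top\Delta(A)y\leq s^2|x||y|/4$, so $4|x|\leq|y|$. Also
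\[
\tfrac12|y-x|\leq|B(y-x)|=|(A-B)x|\leq|x|,
\]
so $|y|\leq3|x|$. Hence $x=y=0$. It follows that $A\xi^\perp+B\xi^\perp$ has dimension $2d-2$ and does not contain $(B-A)x_0$, as claimed.

\emph{Step 2: reducing the defect to nearly rank one.} Fix $\xi_0\neq0$. Choose $\xi_1,\dots,\xi_p$, where $p=d(d+1)/2$, such that the matrices $\xi_i\xi_i^\top$ form a basis of the symmetric matrices. Take them so close to $\xi_0$ that, for every $\te$, each $x\in\xi_i^\perp$ lies within $|x|/8$ of $\xi_0^\perp$. Put $\Delta_*=\sum_{i=1}^p\xi_i\xi_i^\top$, and fix $\kappa_0>0$ with $G\succeq8\kappa_0^2I$. Fix $\delta>0$ such that
\begin{equation}\label{delta}
\delta\Delta_*\preceq G/4,\qquad2\delta\Delta_*\preceq\kappa_0^2I/4,\qquad C_*\sqrt\delta\leq\kappa_0 .
\end{equation}
Here $C_*$ is the constant of Step~4, which depends only on the model and the $\xi_i$. Below, $\eta$ is small, and the constants in $O(\cdot)$ do not depend on $\eta$.

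Put $q=1/\{\xi_0^\top(G-\delta\Delta_*)^{-1}\xi_0\}$ and $G_1=G-\delta\Delta_*-q\xi_0\xi_0^\top$. Then $G_1\succeq0$ has rank $d-1$ and is positive definite on $\xi_0^\perp$. Since $d-1<c$, Lemma~\ref{stage} applies with $\Phi=\vep G_1^{1/2}$ and $\Delta=(1-\vep^2)G_1$. For small $\vep$, it gives an arbitrarily small $u$ with $\|u\|\leq\eta$ and $\|Du^\top Du-G_1\|\leq\eta$. For $w_1=\eta\mu+\sqrt\eta\,Fu$ and $A_1=Dw_1$, we obtain
\begin{gather*}
A_1=\sqrt\eta\,F\,Du+O(\eta),\qquad M^\top A_1=\eta G+O(\eta^{3/2}),\\
\Delta(A_1)=\eta q\,\xi_0\xi_0^\top+\eta\delta\Delta_*+O(\eta^{3/2}).
\end{gather*}

\emph{Step 3: removing the rank one part.} For small $\eta$, the matrix $F^\top\Sigma A_1$ is injective on $\xi_0^\perp$. So $A_1\xi_0^\perp+\Sigma^{-1}M\R^d$ has dimension $2d-1$. Hence $W(A_1,\xi_0)$ is a plane on which $\tau$ is not identically zero. Choose a continuous orthonormal basis $e,e'$ of it with $\tau(e)>0$ and $\tau(e')=0$. The circle $|v|^2-2\langle a,v\rangle=\eta q$ surrounds the origin, so it has a polar form
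\[
v=R(\te,\phi)(\cos\phi\;e+\sin\phi\;e'),
\]
with $R$ positive and continuous.

For any small $\vep>0$ there is a continuous periodic $\phi(t')$ such that $(\cos\phi,\sin\phi)$ has mean zero and $\cos\phi\geq-\vep$. To obtain it, take an odd continuous function with values in $[-1,1]$ that is close in measure to a square wave. Multiply it by a suitable number in $[\pi/2,\pi/2+\vep]$, given by the intermediate value theorem.

Now change the time variable so that $\diff t$ is proportional to $\diff t'/R(\te,\phi(t'))$, with period $2\pi$. Then $v$ has mean zero in $t$. It is therefore a loop on the circle, and the negative part of $\tau(v)$ is as small as we wish.

Add the corresponding perturbation \eqref{pert} to $w_1$, obtaining $w_2$ and $A_2=Dw_2$. By \eqref{move},
\[
\Delta(A_2)=\eta\delta\Delta_*+O(\eta^{3/2}),\qquad M^\top A_2\succeq\eta G-O(\eta^{3/2}),
\]
and $A_2=O(\sqrt\eta)$ on $\xi_0^\perp$. For small $\eta$ it follows that $\Delta(A_2)\succ0$, so that $|A_2x|\leq|x|$, and that $A_2^\top\Sigma A_2\succeq\eta G/2$. Fix a sufficiently small $\eta$ and put $s=\kappa_0\sqrt\eta$. Then $s\leq1/4$ and
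\[
|A_2x|\geq2s|x|\ \text{ on }\R^d,\qquad|A_2x|\leq\tfrac14|x|\ \text{ on each }\xi_i^\perp .
\]
Moreover, $\Delta(A_2)=\sum_{i=1}^p f_i\,\xi_i\xi_i^\top$ with continuous coefficients $0<f_i<2\eta\delta$.

\emph{Step 4: iteration.} Suppose that $A=Dw$ is within $s$ of $A_2$ in operator norm, and that the coefficients $f_i$ of $\Delta(A)$ lie in $(0,2\eta\delta)$. By \eqref{delta}, condition \eqref{good} then holds for each $\xi_i$. We may therefore apply Lemma~\ref{loop} in $W(A,\xi_i)$ with $\rho^2=3f_i/4$, and add the perturbation \eqref{pert}. Up to arbitrarily small errors, this divides $f_i$ by four, leaves the other coefficients unchanged, and moves $A$ by at most $3(f_i\,\xi_i^\top I^{-1}\xi_i)^{1/2}$.

Cycle through $i=1,\dots,p$ repeatedly. Choose the errors so that $0<f_i<2^{2-k}\eta\delta$ for all $i$ throughout the $k$th cycle, and so that the errors in $A$ sum to at most $\sqrt{\eta\delta}$. The total displacement of $A$ is then at most $C_*\sqrt{\eta\delta}$, with $C_*$ depending only on $I$ and the $\xi_i$. By \eqref{delta} this is at most $s$, so the process can be continued indefinitely. It converges in $C^1$ to an admissible $w$ with
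\[
s^2I\preceq J=H\preceq I .
\]
With $\eta$ fixed, $\|w-\eta\mu\|$ can be made as small as we wish.

\emph{Step 5: condition (R2).} Since $J\preceq I$, the derivative $Dw$ is bounded by a constant depending only on the model. In \eqref{risk}, write the increment of $w$ as an integral of $Dw$, and use that $M$ is Lipschitz and $H\succeq s^2I$. This gives
\[
r(\te',\te)\geq c_1\eta|\te'-\te|^2-c_2|\te'-\te|^3,
\]
with $c_1,c_2>0$ depending only on the model. So (R2) holds for $|\te'-\te|\leq c_1\eta/(2c_2)$. For the remaining pairs, \eqref{risk} gives
\[
r(\te',\te)\geq\tfrac\eta2|\mu(\te')-\mu(\te)|^2-C\|w-\eta\mu\|.
\]
This is bounded away from zero when $\|w-\eta\mu\|$ is small enough. The loss is therefore regular and calibrated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{quasi}(b) and (c)]
Take $\mu(\te)=(\te,0)\in\R^d\times\R^c$, and let $\Sigma$ be block diagonal with blocks $V(\te)$ and $\Id$. Then $I=V^{-1}$. An admissible $w$ has the form $(\nabla h,u)$, and
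\[
H=D^2h,\qquad J=HVH+Du^\top Du .
\]

For (b), let $\Theta$ be the unit ball and $V=\Id/\sigma$. Take $\sigma$ smooth and positive, equal to one on the unit sphere, and with average greater than $\pi d$ over $\Theta$. Suppose that a calibrated linear loss exists. Since $m<2d$, Proposition~\ref{rigid} shows that $0\prec H\preceq\sigma\Id$ and that $\sigma$ is an eigenvalue of $H$. Thus $\operatorname{tr}H\geq\sigma$.

On the sphere, $H\preceq\Id$. As $d\geq2$, any two points of the sphere are joined by an arc of length at most $\pi$. So $|\nabla h-\nabla h(\te_*)|\leq\pi$ on the sphere, for any fixed point $\te_*$ of it. The divergence theorem gives
\[
\int_\Theta\sigma\leq\int_\Theta\operatorname{tr}D^2h\leq\pi d\,\mathrm{vol}(\Theta),
\]
a contradiction.

For (c) we count derivatives, as \citet{GR} do for isometric immersions. Calibration gives
\[
V=H^{-1}(H-Du^\top Du)H^{-1}.
\]
For a $C^\infty$ loss, the Taylor polynomial of order $k$ of $V$ at the origin is therefore a smooth function of the Taylor polynomials of order $k+2$ of $h$ and $u$. This function maps an open set of dimension $(c+1)\binom{k+2+d}{d}$ into a space of dimension $\frac{d(d+1)}2\binom{k+d}{d}$.

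The hypothesis says that $c+1<d(d+1)/2$. So for large $k$ the first dimension is the smaller, and the image has measure zero. Choose a symmetric matrix polynomial $V$ of degree at most $k$ outside the image, with $V(0)\succ0$. Take for $\Theta$ a ball about the origin on which $V\succ0$.
\end{proof}

\end{document}
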